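# HADAMARD REFORMULATIONS OF VECTOR OPTIMIZATION PROBLEMS THAT ARE CONVEX ALONG SMOOTH ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcwise connected convexity serves as a substitute for convexity in the stability theory of vector optimization via improvement sets. We ask when it is geodesic convexity in other variables. The arcs considered solve a homogeneous second-order differential equation on an open subset of $\mathbb R^n$, are determined by their endpoints, and admit a coercive strongly convex function. We prove that the arcs of every compact arcwise convex set are the images of the geodesics of a compact Hadamard space under a continuous retraction if and only if two conditions hold: the acceleration is quadratic in the velocity, and iterated means along the arcs are stable on compact sets. No Riemannian metric compatible with the arcs is required, and the Hadamard space can be chosen to depend only on the feasible set. Under these conditions, every problem on such a set that is cone-convex along the arcs has an exact geodesically convex reformulation, valid for all improvement sets. For finitely many continuous objectives, finite-dimensional Hadamard manifolds suffice up to any prescribed tolerance.

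**Keywords.** Arcwise connected convexity; Benson weakly efficient solution; Hadamard space; Hidden convexity; Improvement set.

**2020 Mathematics Subject Classification.** 90C26, 90C29, 53C23, 58J65.

## 1. INTRODUCTION

Improvement sets, introduced by Chicco et al. [1] and developed by Gutiérrez et al. [2], place exact and approximate solutions of vector optimization problems in one framework. Zhao and Yang [3] combined them with Benson efficiency. Anh, Duoc and Thuy [4] then studied existence and continuity for Benson weakly efficient solutions. A main purpose of [4], explained in its Remark 4.1, is to dispense with convexity: following Avriel and Zang [5], line segments are replaced by arcs along which the objective satisfies a convexity inequality. This raises a structural question. When is convexity along arcs a new property, and when is it a known kind of convexity written in other variables?

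We briefly review the work on this question. Ben-Tal [6] studied arcs obtained from segments by a change of variables. The same idea, under the name of hidden convexity, underlies recent algorithms for constrained problems [7]. Rapcsák [8] and Udrişte [9] took the arcs to be Riemannian geodesics. The geodesic theory is most complete in Hadamard spaces, where projections, barycenters and proximal methods are available [10]. Wang and Ye [11] gave criteria for a function to be convex for an affine connection, together with obstructions to that connection being Levi-Civita. Boumal, Criscitiello and Rebjock [12] proved that a smooth globally Polyak–Łojasiewicz function on a contractible complete manifold is geodesically convex for a suitable metric.

These results keep the number of variables fixed. Adding finitely many variables does not produce new systems of arcs, because a smooth geodesic-preserving submersion from a Riemannian manifold forces the target connection to be locally metric. Lytchak [13] proved a related rigidity theorem for maps into metric spaces.

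In this paper, we show that this rigidity disappears for compact Hadamard spaces, and we identify exactly what replaces it. We work with the smooth arc systems of Definition 2.1: arcs solve an equation $\gamma''=S(\gamma,\gamma')$, are unique, and admit a coercive strongly convex function. Theorem 4.2 states that every compact arcwise convex set is a retract of a compact Hadamard space, by a map sending geodesics to arcs, if and only if $S$ is quadratic in the velocity and iterated means are stable on every such set. Stability is automatic on small balls, so locally the first condition alone decides the matter. For connections, our stability condition is a form of the convex geometry of Kendall [14]; see also Émery and Mokobodzki [15]. To our knowledge, its equivalence with a Hadamard representation is new.

First, in Section 3, we use the warped products of Bishop and O'Neill [16] to build a Hadamard space in which the starting point of a martingale that ends in the feasible set determines its law up to a time change. Recording a process by iterated conditional expectations is an idea of Hoover and Keisler [17]; compare also [18]. A coupling in the manner of Yamada and Watanabe [19] then produces the retraction. Next, in Section 4, we prove necessity by a discrete argument suggested by the parallelogram identity of Korevaar and Schoen [20]. Finally, in Section 5, we apply the results to problems via improvement sets.

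## 2. PRELIMINARIES

Let $\mathbb Y$ be a real locally convex space, ordered by a closed pointed convex cone $K$ with $\operatorname{int}K\neq\emptyset$. A nonempty set $E\subset\mathbb Y$ is an *improvement set* if $0\notin E$ and $E+K=E$. For $f:A\to\mathbb Y$, the set of *Benson weakly efficient solutions* [4] is
$$\mathrm{WBEff}_E(A,f)=\{x\in A:\operatorname{cl}(\operatorname{cone}(f(A)-f(x)+E))\cap(-\operatorname{int}K)=\emptyset\}.\tag{2.1}$$
The norms of $\mathbb R^n$ and $\ell^2$ are denoted by $|\cdot|$. The constant $C$ may change from line to line.

**Definition 2.1.** Let $\Omega\subset\mathbb R^n$ be open. Let $S:\Omega\times\mathbb R^n\to\mathbb R^n$ be continuous, smooth for $v\ne0$, and such that $S(x,\lambda v)=\lambda^2S(x,v)$ for all $\lambda\in\mathbb R$. We say that $S$ defines a *smooth arc system* $\Gamma$ if

(a) any $x,y\in\Omega$ are joined by exactly one solution $\Gamma_{x,y}:[0,1]\to\Omega$ of $\gamma''=S(\gamma,\gamma')$;

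(b) there is a smooth $\theta:\Omega\to[0,\infty)$ with compact sublevel sets such that $\theta''(x)(v,v)+\theta'(x)S(x,v)>0$ for $v\neq0$.

The system is *quadratic* if each $S(x,\cdot)$ is a quadratic mapping, that is, if the arcs are the geodesics of an affine connection.

We fix a smooth arc system. Affinely reparametrized subarcs are again arcs. A nonempty set $A\subset\Omega$ is *$\Gamma$-convex* if it contains $\Gamma_{x,y}$ for all $x,y\in A$. The nonempty sublevel sets of $\theta$ are $\Gamma$-convex, so every compact subset of $\Omega$ lies in the interior of a compact $\Gamma$-convex set. A mapping $f:A\to\mathbb Y$ is *$K$-convex along $\Gamma$* if
$$f(\Gamma_{x,y}(t))\in(1-t)f(x)+tf(y)-K,\qquad\forall x,y\in A,\ t\in[0,1].$$
This is arcwise connected $K$-convexity [4, Definition 2.5] with the arcs specified. We put $V(x,y)=\Gamma_{x,y}'(0)$.

**Lemma 2.1.** *The arc $\Gamma_{x,y}$ depends continuously on $(x,y)$ in the $C^2$ norm. As $x,y\to x_0\in\Omega$,*
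$$V(x,y)=y-x-\tfrac12S(x_0,y-x)+o(|y-x|^2),\qquad \Gamma_{x,y}(t)=(1-t)x+ty+O(|y-x|^2).\tag{2.2}$$
*All sufficiently small closed balls centered at $x_0$ are $\Gamma$-convex.*

*Proof.* For an arc $\gamma$ in a fixed sublevel set of $\theta$, we have $|\gamma''|\le C|\gamma'|^2$ and $|\gamma'|^2\le C(\theta\circ\gamma)''$. If $\gamma$ is not constant, these give
$$|\gamma'(r)|\ge\big(|\gamma'(0)|^{-1}+Cr\big)^{-1},\qquad\int_0^{1/2}r|\gamma'(r)|^2\,dr\le C.$$
Since $\int_0^{1/2}dr/r=\infty$, the speed $|\gamma'(0)|$ is uniformly bounded. Applying this to subarcs of parameter length $1/2$, we bound $\gamma'$ and $\gamma''$ on $[0,1]$. Continuity follows from the Arzelà–Ascoli theorem and uniqueness.

In particular, $V=V(x,y)\to0$ as $x,y\to x_0$. Then $\gamma'=V+O(|V|^2)$ and $y-x=V+\frac12S(x_0,V)+o(|V|^2)$, which gives (2.2). Finally, arcs with endpoints close to $x_0$ stay in a neighborhood where $|\cdot-x_0|^2$ is convex along arcs. □

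**Definition 2.2.** *Means* and their *weights* are defined recursively. The identity is a mean of one variable, with weight $1$. If $M_0,M_1$ are means with weight vectors $\lambda,\mu$ and $t\in[0,1]$, then $(\mathbf x,\mathbf y)\mapsto\Gamma_{M_0(\mathbf x),M_1(\mathbf y)}(t)$ is a mean with weight vector $((1-t)\lambda,t\mu)$.

The system $\Gamma$ is *stable* on a compact $\Gamma$-convex set $A$ if for each $\varepsilon>0$ there is $\delta>0$ such that
$$\sum_i\lambda_i|x_i-y_i|\le\delta\quad\Longrightarrow\quad|M(\mathbf x)-M(\mathbf y)|\le\varepsilon$$
for every mean $M$, with weights $\lambda_i$, and all $x_i,y_i\in A$.

For line segments, $M(\mathbf x)=\sum\lambda_ix_i$ and stability is trivial. Following [14], we call $\Phi:A\times A\to[0,\infty)$ a *separating function* if it vanishes exactly on the diagonal and $t\mapsto\Phi(\gamma_1(t),\gamma_2(t))$ is convex for all arcs $\gamma_1,\gamma_2$ in $A$. For connections, the next lemma is essentially known [14, 15, 21].

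**Lemma 2.2.** *Let $A$ be compact and $\Gamma$-convex. Then,*

(a) *if $\Gamma$ is stable on $A$, then $A$ has a separating function;*

(b) *if $A$ has a continuous separating function, then $\Gamma$ is stable on $A$;*

(c) *$\Gamma$ is stable on all sufficiently small closed balls centered at any given $x_0\in\Omega$.*

*Proof.* (a) Let $\Phi(x,y)$ be the infimum of $\sum\lambda_i|x_i-y_i|$ over all means and all data in $A$ with $M(\mathbf x)=x$ and $M(\mathbf y)=y$. Combining two means proves convexity. Moreover, $\Phi(x,y)\le|x-y|$, and stability gives $\Phi(x,y)>0$ for $x\neq y$.

(b) For each $\eta>0$ there is $C_\eta$ with $\Phi(x,y)\le\eta+C_\eta|x-y|$. By induction on $M$,
$$\Phi(M(\mathbf x),M(\mathbf y))\le\eta+C_\eta\sum\lambda_i|x_i-y_i|.$$
It remains to note that $\Phi$ is bounded away from zero on $\{|x-y|\ge\varepsilon\}$.

(c) Take $x_0=0$ and a small $r>0$. On the ball of radius $r/16$, put $\Phi=\psi|w|^2$, where $\psi=r^2+|x|^2+|y|^2$ and $w=x-y$. Along two arcs, with $p^2=|x'|^2+|y'|^2$, we have $\psi''\ge p^2$, $|\psi'|\le rp/4$ and $|w''|\le C(p|w'|+p^2|w|)$. Hence
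$$\Phi''\ge p^2|w|^2-rp|w||w'|+2\psi|w'|^2-2\psi|w||w''|\ge\big(\tfrac34-(C^2+2C)\psi\big)p^2|w|^2\ge0,$$
and (b) applies. □

Suppose that $S(x,v)=\sum S_{ij}(x)v_iv_j$ is quadratic. A continuous semimartingale $Y$ is an *$S$-martingale* if
$$Y-Y_0-\frac12\sum_{i,j}\int S_{ij}(Y)\,d\langle Y^i,Y^j\rangle$$
is a local martingale, called its martingale part. Two $S$-martingales in the same filtration form a martingale for the product connection.

**Lemma 2.3.** [22] *On a manifold with a smooth torsion-free connection, a real function that is convex along geodesics is continuous, and its composition with a martingale of the connection is a local submartingale.*

Geodesics in metric spaces are parametrized on $[0,1]$ with constant speed. A *Hadamard space* is a complete geodesic space $(X,d)$ in which every geodesic $\gamma$ from $x$ to $y$ satisfies
$$d^2(z,\gamma(t))\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y),\qquad\forall z\in X.\tag{2.3}$$
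We use the following standard facts [10, 23]. Geodesics are unique, and $d$ is convex along pairs of geodesics. Projections onto closed convex sets are nonexpansive. In any quadrilateral, the sum of the squared diagonals is at most the sum of the squared sides. Hadamard manifolds, that is, complete simply connected Riemannian manifolds of nonpositive curvature, are Hadamard spaces.

**Definition 2.3.** A *Hadamard reformulation* of a compact $\Gamma$-convex set $A$ consists of a compact Hadamard space $X$ and continuous mappings $b:X\to A$ and $\sigma:A\to X$ such that $b\circ\sigma=\mathrm{id}_A$ and
$$b(\gamma(t))=\Gamma_{b(\gamma(0)),\,b(\gamma(1))}(t)$$
for every geodesic $\gamma$ of $X$ and every $t\in[0,1]$.

## 3. THE EXISTENCE OF HADAMARD REFORMULATIONS

We first construct a Hadamard space that does not depend on $\Gamma$. Let $B_k$ and $\mathbb B$ be the closed unit balls of $\mathbb R^k$ and $\ell^2$. We regard $B_k$ as a subset of $\mathbb B$, and write $\pi_k$ for the coordinate projection. Riemannian metrics are written as quadratic forms, and the geodesic equation of a metric $g_k$ on $\mathbb R^k$ is written $x''=F_k(x,x')$.

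The first lemma adds one coordinate whose acceleration is almost prescribed.

**Lemma 3.1.** *Let $g_k$ be a complete metric of negative curvature on $\mathbb R^k$, $k\ge2$. Let $Q(x,\cdot)$ be a smooth field of real quadratic forms on $\mathbb R^k$, and let $\varepsilon>0$. Then, there is a complete metric $g_{k+1}$ of negative curvature on $\mathbb R^{k+1}$ that induces $g_k$ on $\mathbb R^k\times\{0\}$ and satisfies, at all $(x,u)\in B_{k+1}$,*
$$\big|F_{k+1}((x,u),(v,w))-(F_k(x,v),Q(x,v))\big|\le\varepsilon(|v|^2+w^2),\tag{3.1}$$
$$(1-\varepsilon)g_k(v)\le g_{k+1}(v,w)\le g_k(v)+\varepsilon^2(|v|^2+w^2).\tag{3.2}$$

*Proof.* Let $\varphi=1+\eta\,d_k^2(0,\cdot)$, where $\eta>0$ and $d_k$ is the distance of $g_k$. This function is smooth and has positive definite Hessian. By [16, Section 7], the warped product $g_k+\varphi^2dz^2$ on $\mathbb R^k\times\mathbb R$ is therefore complete and negatively curved.

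Take a smooth compactly supported function $\chi$ equal to $1$ near $B_k\times[-1,1]$. For small $\delta\in(0,1)$, the metric $g_k+\varphi^2dz^2+2\delta z\chi Q$ is still complete and negatively curved. Let $g_{k+1}$ be this metric in the coordinates $(x,u)$, where $z=\delta u$. Near $B_{k+1}$,
$$g_{k+1}=g_k+\delta^2(\varphi^2du^2+2uQ).$$
Its Euler–Lagrange equations are
$$(\varphi^2u')'=Q(x,x'),\qquad x''=F_k(x,x')+O(\delta^2)(|x'|^2+u'^2).$$
Choosing first $\eta$ and then $\delta$ small gives (3.1) and (3.2). □

Start at $k=n+1$ with a hyperbolic metric in normal coordinates, of curvature so close to zero that $|F_{n+1}(x,v)|\le|v|^2/16$ on $B_{n+1}$. Choose monomials $p_k$ in $x_1,\dots,x_k$, for $k\ge n+1$, so that every monomial, including $1$, occurs infinitely often. Put
$$q(v)=\sum_{j\ge1}2^{-j}v_j^2,\qquad\kappa_k=2^{-k-5}.$$
Apply Lemma 3.1 successively with $Q(x,v)=\kappa_kp_k(x)q(v)$ and $\varepsilon=\kappa_k^2$, and extend $F_k$ to $\mathbb B\times\ell^2$ by means of $\pi_k$. Then $|F_{k+1}-F_k|\le2\kappa_k|v|^2$. Hence $F_k$ converges to a mapping $F$, and
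$$|F_k|,\ |F|\le\tfrac18|v|^2,\qquad|F-F_k|\le4\kappa_k|v|^2.\tag{3.3}$$
Since $\sum_{j\ge k}\kappa_j^2\le2\kappa_k^2$ and $|q(v)-q(\pi_kv)|\le2^{-k}|v|^2$, the $(k+1)$st component of $F$ satisfies
$$\big|\kappa_k^{-1}F^{k+1}(x,v)-p_k(x)q(v)\big|\le2^{1-k}|v|^2.\tag{3.4}$$

**Lemma 3.2.** *Each $B_k$ is geodesically convex for $g_k$. The limit $d(x,y)=\lim_kd_k(\pi_kx,\pi_ky)$ exists and makes $\mathbb B$ a compact Hadamard space whose topology is the weak topology. There is a constant $C_0$ with $d(x,y)\le C_0|x-y|$. The geodesics of $(\mathbb B,d)$ are $C^2$ curves in $\ell^2$ with $\gamma''=F(\gamma,\gamma')$ and $|\gamma'|\le8$.*

*Proof.* By (3.3), $(|\gamma|^2)''\ge|\gamma'|^2$ along $g_k$-geodesics in $B_k$. Hence, among pairs of interior points of $B_k$, those whose geodesic stays in the interior form a nonempty, open and closed set. Thus the interior of $B_k$ is convex, and so is $B_k$.

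Projecting a geodesic, and conversely joining two points through $\{u=0\}$, we obtain from (3.2)
$$(1-\kappa_k^2)\,d_k(\pi_kx,\pi_ky)\le d_{k+1}(x,y)\le d_k(\pi_kx,\pi_ky)+2\kappa_k^2,\qquad x,y\in B_{k+1}.$$
So the limit defining $d$ is uniform, and $d(x,y)\ge\frac12d_k(\pi_kx,\pi_ky)$. Therefore $d$ is a weakly continuous metric on the weakly compact set $\mathbb B$, and it induces the weak topology. The upper bound in (3.2) gives $d(x,y)\le C_0|x-y|$.

Let $\gamma_k$ be the $g_k$-geodesic from $\pi_kx$ to $\pi_ky$, and let $P=\max|\gamma_k'|$. Suppose that $P\ge8$. A step of parameter length $h=4/P$ from a point of maximal speed would then give a displacement of at least $hP-h^2P^2/16=3$. This is impossible in a unit ball, so $P<8$.

Along a subsequence, each coordinate of $\gamma_k$ and of $\gamma_k'$ converges uniformly. By (3.3), the limit $\gamma$ solves $\gamma''=F(\gamma,\gamma')$. The identity $d(\gamma(t),\gamma(t'))=|t-t'|d(x,y)$ and inequality (2.3) follow from the corresponding statements for $d_k$. Finally, (2.3) shows that $\gamma$ is the only geodesic from $x$ to $y$. □

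In the next three lemmas, we assume that $\Gamma$ is quadratic and that $A$ is a compact $\Gamma$-convex set in the interior of a compact $\Gamma$-convex set $A'$ on which $\Gamma$ is stable. Let $\Phi$ be a separating function of $A'$. Lemma 2.3 applies to $\Phi$ on the interior of $A'\times A'$.

After a dilation, we may assume that $A\subset B_n\subset\mathbb B$. Let $W_0=\{(x,x):x\in A\}\subset\mathbb B\times A$. Let $W_{j+1}$ be the union of all curves $\zeta$ with both endpoints in $W_j$ whose first component is a geodesic of $\mathbb B$ and whose second component is an arc of $\Gamma$. Put $W=\bigcup_jW_j$, and let $X$ be the projection of the closure $\overline W$ to $\mathbb B$. Thus $X$ is the closed geodesically convex hull of $A$ in $\mathbb B$. Our goal is to show that $\overline W$ is a graph over $X$.

**Lemma 3.3.** *There is a bounded linear operator $G$ on $C(X)$, with $Gp=0$ on $A$ for all $p$, that has the following property. For each $z\in\overline W$ there is a continuous process $Z$ in a Polish space, having among its components $U\in X$, $Y\in A$ and a nondecreasing real process $a$, with $(U_0,Y_0)=z$ and $a_0=0$. In the usual augmentation $(\mathcal F_s)$ of the natural filtration of $Z$,*

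(a) *$Z$ is constant after an integrable random time $L$, with $a_\infty\le L$ and $U_\infty=Y_\infty$, and $U$ is constant on every interval on which $a$ is constant;*

(b) *$Y$ is an $S$-martingale, its martingale part $N$ and the bracket $\langle N\rangle$ are components of $Z$, and $\operatorname{tr}\langle N\rangle_s\le s$;*

(c) *for every stopping time $R$ and every $p\in C(X)$,*
$$Gp(U_R)=\mathbf E\Big[\int_R^\infty p(U_s)\,da_s\ \Big|\ \mathcal F_R\Big];\tag{3.5}$$

(d) *$Y_s=U_s$ whenever $U_s\in A$.*

*Proof.* *Step 1: starting points in $W$.* For $z\in W_0$, take a constant process. A point $z\in W_{j+1}\setminus W_j$ has the form $\zeta(t)$ for a nonconstant curve $\zeta$ as above, and $\zeta'$ does not vanish. Start a real Brownian motion at $t$, stop it at $\{0,1\}$, and take its image under $\zeta$. Then continue in the same way from the endpoint reached. After at most $j+1$ stages the process is in $W_0$.

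Change time at the rate $|\zeta'|^2$. By Itô's formula, we obtain a process $(U,Y)$ in $W$ with
$$dU=\xi\,dw+\tfrac12F(U,\xi)\,ds,\qquad dY=\eta\,dw+\tfrac12S(Y,\eta)\,ds.\tag{3.6}$$
Here $w$ is a real Brownian motion, $|\xi|^2+|\eta|^2=1$ before the final time $L$, and $\xi=\eta=0$ afterwards. Before $L$, the bounded process $|U|^2+\theta(Y)$ has drift bounded below by a positive constant. Hence
$$\mathbf E[(L-s)^+\mid\mathcal F_s]\le C,\tag{3.7}$$
with $C$ independent of the process. Put $a_s=\int_0^sq(\xi_r)\,dr$.

*Step 2: the operator.* For $k\ge n+1$, the coordinate $x_{k+1}$ vanishes on $A$. By (3.4), (3.6) and (3.7),
$$\Big|-2\kappa_k^{-1}U_s^{k+1}-\mathbf E\Big[\int_s^\infty p_k(U)\,da\ \Big|\ \mathcal F_s\Big]\Big|\le C2^{-k}.$$
Fix a monomial $p$, and let $k\to\infty$ through the indices with $p_k=p$. The case $s=0$ shows that the functions $-2\kappa_k^{-1}x_{k+1}$ are uniformly Cauchy on the projection of $W$, and hence on $X$. Call their limit $Gp$.

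Then (3.5) holds at deterministic times for every process of Step 1. The case $s=0$ shows that the linear extension of $G$ to polynomials is well defined and satisfies $\|Gp\|\le C\|p\|$ in $C(X)$. By the Stone–Weierstrass theorem, $G$ and this identity extend to $C(X)$.

*Step 3: limits.* Let $Z$ consist of $U$, $Y$, $a$, the martingale parts of all coordinates in (3.6), and their brackets. Drifts and brackets are uniformly Lipschitz in time, and $\mathbf EL\le C$. Hence the laws of $(Z,L)$ are tight, with the product topology on the countably many coordinates. Given $z\in\overline W$, take a limit in law of processes whose starting points tend to $z$.

The martingale properties of the martingale parts, of their products minus their brackets, and of $Gp(U_s)+\int_0^sp(U)\,da$ pass to the limit by uniform integrability. The Stieltjes integrals converge because the integrands converge locally uniformly and the integrators converge locally uniformly and are equi-Lipschitz. This gives (b). The limit is constant after $L$, ends in $W_0$, and satisfies $a_\infty\le L$ and $\mathbf EL\le C$. Optional stopping now gives (c).

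Let $N^j$ and $D^j$ be the martingale part and the drift of $U^j$. By (3.3), for every $k\ge n+1$,
$$d\langle N^j\rangle\le2^j\,da,\qquad|dD^j|\le2^k\,da+4\kappa_k\,ds.$$
These inequalities persist in the limit. Letting $k\to\infty$ on an interval where $a$ is constant, we see that $U$ is constant there. This completes (a).

For (d), let $R$ be the first time at which $U\in A$. As $G1(U_R)=0$, the processes $a$ and $U$ are constant after $R$. Thus $Y_\infty=U_R$. By Lemma 2.3, $\Phi(Y_{R+s},U_R)$ is a bounded nonnegative submartingale with limit zero. Hence it vanishes identically. □

For a stopping time $R$, define the *trace* $\Theta_R$ to be the future of $U$ read with the clock $a$:
$$\Theta_R(t)=U_s\ \text{ if }a_s=a_R+t<a_\infty,\qquad\Theta_R(t)=\dagger\ \text{ if }a_R+t\ge a_\infty.$$
Here $\dagger$ is an added isolated point. By Lemma 3.3(a), this is a well-defined right-continuous path with left limits.

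**Lemma 3.4.** *There is a Borel family of laws $(P_x)_{x\in X}$ such that, for every process of Lemma 3.3 and every stopping time $R$, the conditional law of $\Theta_R$ given $\mathcal F_R$ is $P_{U_R}$.*

*Proof.* Extend functions in $C(X)$ by $p(\dagger)=0$. We apply (3.5) at the stopping times $\inf\{s:a_s>a_R+t\}$ and integrate in $t$. By induction,
$$\mathbf E\Big[\int_0^\infty\frac{t^j}{j!}\,p(\Theta_R(t))\,dt\ \Big|\ \mathcal F_R\Big]=G^{j+1}p(U_R).$$
If $\lambda>0$ and $\lambda\|G\|<1$, we may sum the exponential series. This replaces $t^j/j!$ by $e^{-\lambda t}$ and $G^{j+1}$ by $G_\lambda=\sum_j(-\lambda)^jG^{j+1}$. A second induction gives, for such $\lambda_1,\dots,\lambda_k$ and for $\psi_i\in C(X)$,
$$\mathbf E\Big[\int_{\mathbb R_+^k}\prod_{i=1}^ke^{-\lambda_it_i}\psi_i\big(\Theta_R(t_1+\dots+t_i)\big)\,dt\ \Big|\ \mathcal F_R\Big]=G_{\lambda_1}\big(\psi_1G_{\lambda_2}(\psi_2\cdots G_{\lambda_k}\psi_k)\big)(U_R).$$
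Take the $\lambda_i$ rational and the $\psi_i$ in a countable dense set. By uniqueness of Laplace transforms and right-continuity, these countably many expectations determine all finite-dimensional distributions, and hence the law of the path. An injective Borel map between standard Borel spaces has a Borel inverse on its image. So the conditional law is a Borel function of $U_R$ that depends only on $G$. □

**Lemma 3.5.** *If $(x,y)$ and $(x,y')$ belong to $\overline W$, then $y=y'$.*

*Proof.* Let $Z$ and $Z'$ be processes of Lemma 3.3 starting at these points. In this proof, primes refer to the second process. By Lemma 3.4, their traces at time $0$ have the same law. We may therefore realize them on one probability space so that they have a common trace $\Theta$ and are conditionally independent given $\Theta$. In particular, $a_\infty=a'_\infty$ and $U_\infty=U'_\infty$.

*Step 1: enlarging the filtrations.* Put
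$$R_t=\inf\{s:a_s>t\},\qquad H_t=(R_t,\,Z_{\cdot\wedge R_t}),$$
and define $R_t'$ and $H_t'$ likewise. These are right-continuous in $t$. For $t_1\le t_2$, the value $H'_{t_1}$ is a function of $t_1$ and $H'_{t_2}$. Hence $\mathcal F_s\vee\sigma(H'_{a_s})$ is a filtration. Let $(\mathcal G_s)$ be its right-continuous version. We claim that continuous $(\mathcal F_s)$-martingales are $(\mathcal G_s)$-martingales.

Let $\psi$ be bounded and continuous. Using a regular conditional law, define $h(t,\Theta)=\mathbf E[\psi(H_t')\mid\Theta]$, which is right-continuous in $t$. Conditional independence gives
$$\mathbf E[\psi(H'_{a_s})\mid\mathcal F_\infty]=h(a_s,\Theta).\tag{3.8}$$
For fixed $t$, the restriction $\Theta|_{[0,t]}$ is $\mathcal F'_{R'_t}$-measurable and determines $U'_{R'_t}$. By Lemma 3.4 at $R_t'$, the variable $h(t,\Theta)$ is almost surely a function of $\Theta|_{[0,t]}$. It is therefore $\mathcal F_{R_t}$-measurable. Approximate $a_s$ from above by discrete $\mathcal F_s$-measurable variables. Right-continuity shows that $h(a_s,\Theta)$ is $\mathcal F_R$-measurable, where $R=R_{a_s}\ge s$.

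On the other hand, $h(a_s,\Theta)$ is a function of $Z_{\cdot\wedge s}$ and of $\Theta_R=\Theta_s$. The conditional law of $\Theta_R$ given $\mathcal F_R$ is $P_{U_R}=P_{U_s}$. Hence $h(a_s,\Theta)=\mathbf E[h(a_s,\Theta)\mid\mathcal F_R]$ is $\mathcal F_s$-measurable.

By (3.8), an increment of an $(\mathcal F_s)$-martingale after time $s$ is orthogonal to $\mathbf 1_D\,\psi(H'_{a_s})$ for every $D\in\mathcal F_s$. A monotone class argument and continuity prove the claim. The same holds for the symmetrically defined filtration $(\mathcal G'_s)$.

*Step 2: synchronizing the clocks.* For $r\ge0$, put
$$s(r)=\min\{s\in[0,r]:a_s\ge a'_{r-s}\},\qquad s'(r)=r-s(r).$$
Both functions are nondecreasing, and hence $1$-Lipschitz. Moreover, $a_{s(r)}=a'_{s'(r)}$. For $0\le u\le r$,
$$\{s(r)\le u\}=\{R'_{a_u}\ge r-u\}\in\mathcal G_u,\qquad\{s'(r)<u\}=\{a_{r-u}<a'_u\}\in\mathcal G'_u.$$
Thus $s(r)$ and $s'(r)$ are bounded stopping times of the respective filtrations.

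Since $s'(r)\le R'_{a_{s(r)}}$ and $s(r)\le R_{a'_{s'(r)}}$, both $Z_{s(r)}$ and $Z'_{s'(r)}$ are adapted to the filtration $\mathcal G_{s(r)}\cap\mathcal G'_{s'(r)}$. By Step 1 and optional sampling, $Y_{s(r)}$ and $Y'_{s'(r)}$ are $S$-martingales in this common filtration.

For $r>L+L'$, one of the two processes has finished, so $a_{s(r)}=a'_{s'(r)}=a_\infty$. Then $U_{s(r)}=U'_{s'(r)}=U_\infty\in A$, and Lemma 3.3(d) gives $Y_{s(r)}=Y'_{s'(r)}$. By Lemma 2.3,
$$\Phi(y,y')\le\lim_{r\to\infty}\mathbf E\,\Phi\big(Y_{s(r)},Y'_{s'(r)}\big)=0.$$
Hence $y=y'$. □

**Theorem 3.1.** *Let $\Gamma$ be a smooth arc system, and let $A$ be compact and $\Gamma$-convex. Assume that*

(i) *$\Gamma$ is quadratic;*

(ii) *$\Gamma$ is stable on a compact $\Gamma$-convex set whose interior contains $A$.*

*Then, $A$ has a Hadamard reformulation $(X,b,\sigma)$. The space $X$ and the mapping $\sigma$ can be chosen to depend only on the set $A\subset\mathbb R^n$, and not on $\Gamma$.*

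*Proof.* By Lemma 3.5, the compact set $\overline W$ is the graph of a mapping $b:X\to A$, which is therefore continuous. It is the identity on $A$, so we take $\sigma$ to be the inclusion.

With any two of its points, $W$ contains the curve formed by the corresponding geodesic and arc. Geodesics and arcs depend continuously on their endpoints, so the same is true of $\overline W$. Hence $b$ sends geodesics to arcs. Finally, $X$ is the closed convex hull of $A$ in $(\mathbb B,d)$, whose construction did not use $\Gamma$. □

The following example shows that $X$ cannot in general be replaced by a finite-dimensional Riemannian manifold with a smooth mapping $b$.

**Example 3.1.** On $\Omega=\mathbb R^2\times\mathbb R$, with points $(x,u)$, consider
$$x''=0,\qquad u''=(2+\sin x_2)(x_1')^2.$$
This is a quadratic smooth arc system, with $\theta=\sqrt{1+u^2}+2|x|^2$. The nonconvex mapping $f(x,u)=(u-\frac12x_1^2,\,-u+\frac32x_1^2)$ is $\mathbb R_+^2$-convex along its arcs. By Lemma 2.2(c) and Theorem 3.1, a small closed ball $A$ about the origin has a Hadamard reformulation.

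Suppose that a smooth mapping $b$ from a finite-dimensional Riemannian manifold sends geodesics to arcs and that its image contains $\operatorname{int}A$. Then $db$ is parallel. By Sard's theorem, $b$ has a local section over some open subset of $A$. There, $db\circ db^*$ defines a parallel inner product on covectors, so all curvature operators are skew-symmetric for some inner product.

However, up to sign, the curvature operator of the $(x_1,x_2)$-plane sends $\partial_{x_1}$ to $\cos x_2\,\partial_u$ and annihilates $\partial_{x_2}$ and $\partial_u$. It is nonzero and nilpotent on $A$, which is a contradiction.

## 4. CHARACTERIZATION OF THE ARC SYSTEMS WITH HADAMARD REFORMULATIONS

We now show that quadratic acceleration and stability are necessary. Since $b$ is only continuous, it cannot be differentiated. We begin instead by identifying the images of barycenters.

**Lemma 4.1.** *Let $X$ be a compact Hadamard space, and let $b:X\to\Omega$ be continuous and send geodesics to arcs. If $z$ minimizes $\sum_{i=1}^N\lambda_id^2(\cdot,x_i)$ on $X$, where $\lambda_i>0$, then $\sum_i\lambda_iV(b(z),b(x_i))=0$.*

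*Proof.* For small $\varepsilon>0$, let $T_i$ move each point the fraction $\varepsilon\lambda_i$ of the way to $x_i$. The contraction $T_N\circ\dots\circ T_1$ has a fixed point $z_0$. Put $z_i=T_iz_{i-1}$, so that $z_N=z_0$ and $d(z_i,z_0)=O(\varepsilon)$. By (2.3),
$$d^2(z_i,z)-d^2(z_{i-1},z)\le\varepsilon\lambda_i\big[d^2(z,x_i)-d^2(z_0,x_i)-d^2(z_0,z)\big]+O(\varepsilon^2).$$
Summing over $i$ and using the minimality of $z$, we get $d^2(z_0,z)=O(\varepsilon)$. By Lemma 2.1,
$$b(z_i)-b(z_{i-1})=\varepsilon\lambda_iV(b(z_{i-1}),b(x_i))+O(\varepsilon^2).$$
Sum again, divide by $\varepsilon$, and let $\varepsilon\to0$. □

**Theorem 4.1.** *Let $\Gamma$ be a smooth arc system. Assume that a compact $\Gamma$-convex set $A$ has a Hadamard reformulation. Then, $\Gamma$ is stable on $A$, and $S(x_0,\cdot)$ is quadratic for every $x_0\in\operatorname{int}A$.*

*Proof.* Given a mean $M$, let $M^X$ be the mean formed in the same way from the geodesics of $X$. Then $M(\mathbf x)=b(M^X(\sigma\mathbf x))$. By convexity of $d$ and uniform continuity of $\sigma$, for each $\eta>0$ there is $C_\eta$ such that
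$$d\big(M^X(\sigma\mathbf x),M^X(\sigma\mathbf y)\big)\le\sum\lambda_id(\sigma x_i,\sigma y_i)\le\eta+C_\eta\sum\lambda_i|x_i-y_i|.$$
Uniform continuity of $b$ now gives stability.

Fix $x_0\in\operatorname{int}A$ and $v,w\in\mathbb R^n$, and put $S_0=S(x_0,\cdot)$. By the Jordan–von Neumann argument, a continuous mapping satisfying the parallelogram law is quadratic. It therefore suffices to prove
$$S_0(v+w)+S_0(v-w)=2S_0(v)+2S_0(w).\tag{4.1}$$
We do this by comparing discrete energy minimizers on square lattices rotated through $\pi/4$.

*Step 1: the discrete problems.* For small $\rho>0$, let $X_\rho$ be the preimage under $b$ of the closed ball of radius $\rho(|v|+|w|)$ about $x_0$. By Lemma 2.1, $X_\rho$ is compact and convex. Choose preimages of the four points $x_0+\rho(\pm v\pm w)$. Interpolate them geodesically, first in the sign of $v$ with parameter $(1+\sin2\pi z_1)/2$, and then in the sign of $w$ with parameter $(1+\sin2\pi z_2)/2$.

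This gives a Lipschitz mapping $c$ from the torus $\mathbb C/\mathbb Z[i]$ to $X_\rho$. By (2.2), $b\circ c=x_0+\rho c_\rho$, where $c_\rho$ converges uniformly, as $\rho\to0$, to
$$c_0(z)=v\sin2\pi z_1+w\sin2\pi z_2.$$

Put $\omega_j=(1+i)^{-j}$, $h_j=|\omega_j|$ and $\Lambda_j=\omega_j\mathbb Z[i]/\mathbb Z[i]$. The lattice $\Lambda_j$ has $h_j^{-2}$ points and has index two in $\Lambda_{j+1}$. Write $\langle\cdot\rangle_j$ for the average over $\Lambda_j$. For $u:\Lambda_j\to X_\rho$, let
$$J_j(u)=\sum_{z\in\Lambda_j}\ \sum_{e\in\{\omega_j,i\omega_j\}}d^2(u(z),u(z+e))+\langle d^2(u,c)\rangle_j.$$
Let $u_j$ be a minimizer, and put $m_j=J_j(u_j)$.

*Step 2: consecutive minimizers are close.* Keep $\rho$ fixed. The diagonals of the elementary squares of $\Lambda_{j+1}$ are the edges of $\Lambda_j$ and of its other coset. Summing the quadrilateral inequality over these squares, and using that $c$ is Lipschitz, we get
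$$J_j(u_{j+1})+J_j\big(u_{j+1}(\cdot+\omega_{j+1})\big)\le2m_{j+1}+O(h_j).\tag{4.2}$$
Thus $m_j\le m_{j+1}+O(h_j)$. Since $\sum h_j<\infty$ and $m_j\le J_j(c)$ is bounded, the sequence $m_j$ converges. Then (4.2) gives $J_j(u_{j+1})-m_j\to0$. Applying (2.3) and convexity of $d$ to the pointwise midpoint of $u_j$ and $u_{j+1}$, we obtain
$$\langle d^2(u_j,u_{j+1})\rangle_j\le2\big(J_j(u_{j+1})-m_j\big)\to0.$$
Write $b\circ u_j=x_0+\rho y_j$, so that $|y_j|\le|v|+|w|$. By uniform continuity of $b$,
$$\langle|y_j-y_{j+1}|\rangle_j\to0\qquad\text{for each fixed }\rho.\tag{4.3}$$

*Step 3: the equation for $y_j$.* From now on, $e$ runs over $\pm\omega_j,\pm i\omega_j$. Put
$$D_ey(z)=\frac{y(z+e)-y(z)}{h_j},\qquad\Delta_j=h_j^{-1}\sum_eD_e.$$
For large $j$, the point $u_j(z)$ minimizes $\sum_ed^2(\cdot,u_j(z+e))+h_j^2d^2(\cdot,c(z))$ on $X_\rho$. Lemma 4.1 and (2.2) give
$$\Delta_jy_j-y_j+c_\rho=\tfrac\rho2\,r_j,\tag{4.4}$$
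where
$$\Big|r_j-\sum_eS_0(D_ey_j)-S_0(c_\rho-y_j)\Big|\le\varepsilon(\rho)\Big(1+\sum_e|D_ey_j|^2\Big).$$
Here $\varepsilon(\rho)$ does not depend on $j$ and tends to $0$ with $\rho$.

The function $y=c_0/(1+4\pi^2)$ satisfies $\Delta_jy-y+c_0=O(h_j^2)$. Put
$$e_j=\Big\langle|y_j-y|^2+\tfrac12\sum_e|D_e(y_j-y)|^2\Big\rangle_j.$$
Subtract the two equations, multiply by the bounded function $y_j-y$, and sum by parts. This yields
$$e_j\le C\big(\|c_\rho-c_0\|_\infty+h_j^2+\rho(1+e_j)\big),$$
with $C$ independent of $\rho$ and $j$. Hence
$$\lim_{\rho\to0}\ \limsup_{j\to\infty}\,e_j=0.\tag{4.5}$$

*Step 4: comparing the two lattices.* Let $\varphi$ be a smooth real function on the torus. By (4.4),
$$\tfrac\rho2\langle r_j\varphi\rangle_j=\langle y_j(\Delta_j\varphi-\varphi)+c_\rho\varphi\rangle_j,$$
and $\Delta_j\varphi\to\Delta\varphi$ uniformly. Since $e_{j+1}$ is bounded, the averages over $\Lambda_j$ and $\Lambda_{j+1}$ of the product of $y_{j+1}$ with a fixed continuous function differ by $o(1)$. Together with (4.3), this gives, for each small fixed $\rho$,
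$$\langle r_j\varphi\rangle_j-\langle r_{j+1}\varphi\rangle_{j+1}\to0.$$
The edges of $\Lambda_j$ are parallel to the axes for even $j$ and to the diagonals for odd $j$. Also,
$$|S_0(\xi)-S_0(\xi')|\le C(|\xi|+|\xi'|)|\xi-\xi'|.$$
Let $j\to\infty$ through even values, and then let $\rho\to0$. By (4.5),
$$\int\varphi\,\big[2S_0(\partial_1y)+2S_0(\partial_2y)-S_0(\partial_1y+\partial_2y)-S_0(\partial_1y-\partial_2y)\big]\,dz=0.$$
As $\varphi$ is arbitrary, the bracket vanishes everywhere. At $z=0$, the pair $(\partial_1y,\partial_2y)$ is a positive multiple of $(v,w)$. This proves (4.1). □

We can now state the main result.

**Theorem 4.2.** *For a smooth arc system $\Gamma$ on $\Omega$, the following statements are equivalent:*

(a) *every compact $\Gamma$-convex subset of $\Omega$ has a Hadamard reformulation;*

(b) *$\Gamma$ is quadratic and is stable on every compact $\Gamma$-convex set;*

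(c) *$\Gamma$ is quadratic and every compact $\Gamma$-convex set has a continuous separating function.*

*Moreover, $\Gamma$ is quadratic if and only if every point of $\Omega$ has a compact $\Gamma$-convex neighborhood with a Hadamard reformulation.*

*Proof.* Every compact set lies in the interior of a compact $\Gamma$-convex set. Hence Theorems 3.1 and 4.1 give the equivalence of (a) and (b). Lemma 2.2(a) and Lemma 2.3, applied on a larger set, show that (b) implies (c). The converse is Lemma 2.2(b). The last assertion follows from Lemma 2.2(c) and the same two theorems. □

The next two examples show that neither condition in (b) can be omitted.

**Example 4.1.** On $\mathbb R^2\times\mathbb R$, consider
$$x''=0,\qquad u''=\big((x_1')^4+(x_2')^4\big)^{1/2}.$$
This is a smooth arc system, with $\theta$ as in Example 3.1. Restrict it to a small open ball $\Omega$ of radius $\rho$ about the origin, with $\theta=(\rho^2-|x|^2-u^2)^{-1}$. By Lemma 2.2(c), the restricted system is stable on every compact $\Gamma$-convex set. It is nowhere quadratic. By Theorem 4.1, no such set with nonempty interior has a Hadamard reformulation.

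**Example 4.2.** On $\mathbb R^2\times\mathbb R$, consider the quadratic equation
$$x''=0,\qquad u''=2\alpha u'-\alpha^2u+|x'|^2u^3,\qquad\text{where }\alpha=7\det(x,x').$$
The number $\alpha$ is constant along each solution. The substitution $u=e^{\alpha t}w$ gives $w''=|x'|^2e^{2\alpha t}w^3$. This is the Euler equation of a strictly convex coercive functional, so Definition 2.1(a) holds. Furthermore,
$$(u^2)''\ge u'^2-6\alpha^2u^2+2|x'|^2u^4\ge u'^2-\tfrac92\,7^4|x|^4|x'|^2.$$
Hence Definition 2.1(b) holds with $\theta=u^2+7^4|x|^6+|x|^2$.

Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{2\pi i/3}$ and $x^{(j)}=\omega^j/(2-\bar\omega)$. Then $\det(x^{(j-1)},x^{(j)})=\sqrt3/14$. The midpoint of the arc from $(x^{(j-1)},u)$ to $(\omega^j,0)$ is
$$\Big(x^{(j)},\ \tfrac12e^{\sqrt3/2}u+O(u^3)\Big).$$
Since $\frac12e^{\sqrt3/2}>1$, repeated midpoints amplify any small $u>0$ to a fixed size, whereas $u=0$ remains zero. Thus $\Gamma$ is not stable on large sublevel sets of $\theta$, and these sets have no Hadamard reformulation.

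**Remark 4.1.** The results of [11, 12] look for a metric or a connection on the original space that is adapted to one function. Theorem 4.2 allows additional variables, and treats all functions that are convex along the given arcs at once. It is a statement about smooth arc systems. It does not cover arbitrary continuous arcs. Nor does it exclude that a particular objective in Example 4.1 or 4.2 is also convex along some other system of arcs.

## 5. APPLICATIONS TO VECTOR OPTIMIZATION PROBLEMS VIA IMPROVEMENT SETS

Let $P$ be a set of parameters and let $f:A\times P\to\mathbb Y$. For $p\in P$, we consider
$$\text{(PVOP)}\qquad\min\ f(x,p)\quad\text{subject to}\quad x\in A.$$

**Corollary 5.1.** *Assume that*

(i) *$A$ and $\Gamma$ satisfy the hypotheses of Theorem 3.1;*

(ii) *$f(\cdot,p)$ is $K$-convex along $\Gamma$ for each $p\in P$.*

*Then, $\hat f(z,p)=f(b(z),p)$ is geodesically $K$-convex in $z$ on the compact Hadamard space $X$. Moreover, for every improvement set $E$ and every $p\in P$,*
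$$\mathrm{WBEff}_E(X,\hat f(\cdot,p))=b^{-1}\big(\mathrm{WBEff}_E(A,f(\cdot,p))\big),$$
$$\mathrm{WBEff}_E(A,f(\cdot,p))=b\big(\mathrm{WBEff}_E(X,\hat f(\cdot,p))\big).$$

*Proof.* Convexity holds because $b$ sends geodesics to arcs. Since $b$ is onto, $\hat f(X,p)=f(A,p)$, and both identities follow from (2.1). □

The same identities hold for the co-radiant solution sets of [4, Section 5], which also depend only on objective values. Results on Hadamard spaces can now be applied to (PVOP). For instance, let $E\subset K$, let $f(\cdot,p)$ be continuous, and let $\ell\ne0$ be a continuous linear functional that is nonnegative on $K$. The proximal point method with unit steps for $\ell\circ\hat f(\cdot,p)$ converges in the compact space $X$ to a minimizer [10]. The images of its iterates under $b$ therefore converge to a Benson weakly efficient solution of (PVOP).

Example 3.1 rules out exact smooth finite-dimensional reformulations in general. They become available once a tolerance is allowed. Let $\mathbb Y=\mathbb R^m$, $K=\mathbb R^m_+$ and $E(r)=(r,\dots,r)+K$ for $r>0$.

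**Corollary 5.2.** *Assume that*

(i) *$A$ and $\Gamma$ satisfy the hypotheses of Theorem 3.1;*

(ii) *$f:A\to\mathbb R^m$ is continuous and $K$-convex along $\Gamma$.*

*Then, for each $\varepsilon>0$, there are a compact convex subset $\tilde X$ of a finite-dimensional Hadamard manifold, a continuous surjection $\tilde b:\tilde X\to A$, and a continuous geodesically $K$-convex mapping $\tilde f:\tilde X\to\mathbb R^m$ with $|\tilde f_i-f_i\circ\tilde b|\le\varepsilon$ for all $i$. Consequently, for all $r>2\varepsilon$,*
$$\tilde b\big(\mathrm{WBEff}_{E(r-2\varepsilon)}(\tilde X,\tilde f)\big)\subset\mathrm{WBEff}_{E(r)}(A,f)\subset\tilde b\big(\mathrm{WBEff}_{E(r+2\varepsilon)}(\tilde X,\tilde f)\big).$$

*Proof.* Put $\delta_k=4C_0\kappa_k$. We first show that if $\psi$ is convex and $\lambda$-Lipschitz on $(\mathbb B,d)$, then $\psi+\lambda\delta_k|x|^2$ is convex on $(B_k,g_k)$.

Let $c$ be a $g_k$-geodesic in $B_k$, and let $\gamma$ be the $d$-geodesic from $c(t-h)$ to $c(t+h)$. Its maximal speed $\mu\le8$ satisfies $\mu\le|\gamma(1)-\gamma(0)|+\mu^2/16$, so $\mu=O(h)$. Hence $\gamma'=2hc'(t)+O(h^2)$, and Taylor's formula gives
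$$\gamma(\tfrac12)-c(t)=\tfrac12h^2(F_k-F)(c(t),c'(t))+o(h^2).$$
By (3.3), Lemma 3.2 and convexity of $\psi$ along $\gamma$,
$$\liminf_{h\to0}\frac{\psi(c(t+h))+\psi(c(t-h))-2\psi(c(t))}{h^2}\ge-\lambda\delta_k|c'(t)|^2.$$
We also have $(|c|^2)''\ge|c'|^2$. A continuous function with nonnegative lower symmetric second derivative is convex, so the claim follows.

Now set
$$\psi_i(x)=\min_{z\in X}\{f_i(b(z))+\lambda d(x,z)\}.$$
These functions are convex and $\lambda$-Lipschitz on $\mathbb B$. For large $\lambda$, they are within $\varepsilon/2$ of $f_i\circ b$ on $X$. Let $\Pi$ be the projection of $(\mathbb B,d)$ onto $X$, and put
$$\tilde X=\{x\in B_k:d(x,X)+\delta_k|x|^2\le\delta_k\},\qquad\tilde b=b\circ\Pi,\qquad\tilde f_i=\psi_i+\lambda\delta_k|x|^2.$$
By the claim, $\tilde X$ and the $\tilde f_i$ are convex for $g_k$. The set $\tilde X$ contains $A$, so $\tilde b$ is onto. On $\tilde X$ we have $|\tilde f_i-f_i\circ\tilde b|\le\varepsilon/2+2\lambda\delta_k$, which is at most $\varepsilon$ for large $k$.

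Finally, $x\in\mathrm{WBEff}_{E(r)}(A,f)$ exactly when no $z\in A$ satisfies $f_i(z)+r<f_i(x)$ for all $i$. The two inclusions follow. □

The proof gives no bound on the dimension of $\tilde X$ in terms of $\varepsilon$, because the continuity of $b$ was obtained by compactness.
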